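\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,stmaryrd}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KK}{\mathbf K}
\newcommand{\ow}{\mathbin{\triangleleft}}
\newcommand{\md}[1]{\llbracket #1\rrbracket}

\title{When is belief revision a belief update?\\ Median logics and the Ramsey test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed belief set, every AGM revision is a Katsuno-Mendelzon (KM) update. We determine when this can hold for all belief sets at once, and which logics escape G\"ardenfors' impossibility theorem for the Ramsey test. The setting is any compact logic with conjunction, truth and falsity, and operators are defined on all consistent belief sets and inputs. We show that (1) some AGM operator satisfies the KM disjunction rule if and only if the logic is \emph{median}: pairwise consistent formulas are jointly consistent, and each consequence of a consistent conjunction splits between the conjuncts; (2) some AGM operator satisfies the Ramsey test, with unrestricted nesting, if and only if a restricted deduction theorem also holds; and (3) in both cases the operator is unique. An operator extends to one of either kind in a larger logic if and only if, under some coding of formulas as partial truth assignments, it overwrites old values with new ones. In classical propositional logic, an update can act as a revision on the conjunctions drawn from a negation-closed set of formulas if and only if majority voting on that set is consistent. We also classify the intersection-closed families of events that escape Lewis' triviality theorem. They are the directed unions of the finite families that Shearer constructed for the Lov\'asz local lemma.
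\end{abstract}

\section{Introduction}
The two standard theories of belief change are the theory of revision of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM} and the theory of update of Katsuno and Mendelzon (KM) \cite{KM}. Peppas et al.\ \cite{Pep} proved that, at a \emph{fixed} belief set $K$, every revision is an update. Bonanno \cite{Bon} approached the same fact through frames with a Kripke belief relation and a Lewis selection function, in which both kinds of change amount to believing conditionals. When $K$ varies, G\"ardenfors' theorem \cite{Gar} intervenes: in classical logic, trivial cases apart, no revision operator satisfies the Ramsey test, according to which ``if $\phi$ then $\psi$'' belongs to $K$ exactly when $\psi$ belongs to the revision of $K$ by $\phi$. His argument also prevents a revision operator from being an update operator.

This leaves open how far the agreement between revision, update and belief in conditionals can be extended beyond one belief set. The usual response to G\"ardenfors is to weaken an axiom. We keep the axioms and ask in which logics they can be satisfied, and by which operators. We answer both questions for all compact logics with conjunction, truth and falsity.

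Call a logic \emph{binary} if pairwise consistent formulas are jointly consistent. Each of three requirements on a revision operator corresponds exactly to a property of the logic:
\begin{center}
\begin{tabular}{l|l}
Some AGM operator & if and only if the logic is\\ \hline
comes from one full Kripke-Lewis model & binary\\
satisfies the KM disjunction rule & binary and distributive\\
satisfies the Ramsey test & binary and deductive
\end{tabular}
\end{center}
Here ``distributive'' and ``deductive'' refer to the distributive law and the deduction theorem, both restricted to consistent premises. In the last two rows the operator is unique, and after a change of variables it simply overwrites truth values. Conversely, every overwriting operator extends to a revision operator that satisfies the Ramsey test.

The result has a positive and a negative side. There are nontrivial systems in which all the AGM axioms, the disjunction rule and the Ramsey test hold together, for every belief set and arbitrarily nested conditionals. These systems lack classical disjunction. On the other hand, in no logic of the kind we consider do the axioms leave the agent any choice about how to revise.

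Section \ref{S:op} sets out the axioms and Section \ref{S:sem} the semantics. Sections \ref{S:upd} and \ref{S:ram} contain the characterizations for update and for the Ramsey test. Section \ref{S:cl} applies them within classical logic, and Section \ref{S:prob} applies them to probabilities of conditionals. Section \ref{S:lit} discusses earlier work and Section \ref{S:con} concludes.

\section{Belief change operators}\label{S:op}
\begin{definition}
A \emph{logic} is a set $\Phi$ of formulas with a binary operation $\wedge$, two elements $\top,\bot$ and a reflexive and transitive relation $\vdash$, such that $\top\nvdash\bot$ and, for all $\phi,\psi,\chi\in\Phi$,
\[\bot\vdash\phi\vdash\top,\qquad\qquad \chi\vdash\phi\wedge\psi\ \text{ if and only if }\ \chi\vdash\phi\text{ and }\chi\vdash\psi.\]
\end{definition}
For $\Gamma\subseteq\Phi$, let $Cn(\Gamma)$ be the set of formulas entailed by some finite conjunction of members of $\Gamma$, the empty conjunction being $\top$. Every consistent compact Tarskian consequence operation with conjunction, truth and falsity has this form. Other connectives may be present, and we assume nothing about them.

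We write $\phi\equiv\psi$ for mutual entailment. A set $\Gamma$ is \emph{consistent} if $\bot\notin Cn(\Gamma)$, and \emph{pairwise consistent} if its subsets with at most two elements are consistent. The set of consistent formulas is $\Phi_{cn}$. A \emph{belief set} is a consistent set $K=Cn(K)$, and $\KK$ is the set of all belief sets. We put $K+\phi=Cn(K\cup\{\phi\})$ and $K+H=Cn(K\cup H)$.

\subsection{Revision, update and the Ramsey test}
A \emph{belief change operator} is a function $\circ:\KK\times\Phi_{cn}\to\KK$. The AGM axioms of closure $(K\ast1)$ and consistency $(K\ast5)$ are thus built in. We state the others without using negation.

\begin{definition}
An operator $\circ$ is a \emph{basic revision operator} if, for all arguments in its domain,
\begin{enumerate}
\item[] $(K\ast2)$\quad $\phi\in K\circ\phi$.
\item[] $(K\ast3)$\quad $K\circ\phi\subseteq K+\phi$.
\item[] $(K\ast4)$\quad If $K+\phi$ is consistent then $K\subseteq K\circ\phi$.
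\item[] $(K\ast6)$\quad If $\phi\equiv\psi$ then $K\circ\phi=K\circ\psi$.
\end{enumerate}
It is an \emph{AGM revision operator} if, in addition,
\begin{enumerate}
\item[] $(K\ast7)$\quad $K\circ(\phi\wedge\psi)\subseteq(K\circ\phi)+\psi$.
\item[] $(K\ast8)$\quad If $(K\circ\phi)+\psi$ is consistent then $(K\circ\phi)+\psi\subseteq K\circ(\phi\wedge\psi)$.
\end{enumerate}
\end{definition}
By $(K\ast2)$--$(K\ast4)$, a basic revision operator satisfies
\begin{equation}\label{E}\tag{E}
K\circ\phi=K+\phi\quad\text{whenever } K+\phi\text{ is consistent.}
\end{equation}
Each of the axioms above concerns a single $K$. The next three relate different belief sets.
\begin{enumerate}
\item[(M)] \emph{Monotonicity.} If $K\subseteq H$ then $K\circ\phi\subseteq H\circ\phi$.
\item[(D)] \emph{Disjunction rule.} $(K\cap H)\circ\phi=(K\circ\phi)\cap(H\circ\phi)$.
\item[(R)] \emph{Ramsey test.} For all $\phi\in\Phi_{cn}$ and $\psi\in\Phi$ there is a formula $\phi>\psi$ such that, for all $K\in\KK$, $(\phi>\psi)\in K$ if and only if $\psi\in K\circ\phi$.
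\end{enumerate}
Clearly (R) implies (D), and (D) implies (M). Since $\phi>\psi$ belongs to $\Phi$, it can serve as an input, an antecedent or a consequent.

\begin{remark}
In classical logic $Cn(\alpha\vee\beta)=Cn(\alpha)\cap Cn(\beta)$, so (D) is the KM axiom (U8), written for belief sets. The other axioms of strong update concern a single $K$ and follow from the AGM axioms (see \cite[Section 2]{Bon}). Thus (D) is what a revision operator needs in order to be an update operator.
\end{remark}

\subsection{Binary logics}
\begin{definition}
A logic is \emph{binary} if any three pairwise consistent formulas are jointly consistent. In a binary logic we define, for $K\in\KK$ and $\phi\in\Phi_{cn}$,
\[K^\phi=\{\theta\in K:\theta\wedge\phi\text{ is consistent}\},\qquad K\circledast\phi=K^\phi+\phi.\]
\end{definition}

\begin{lemma}\label{L:bin}
In a binary logic:
\begin{enumerate}[label=(\Alph*)]
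\item Every pairwise consistent set of formulas is consistent. If any two of three belief sets are jointly consistent, then so are all three.
\item $K^\phi$ is a belief set, and $\psi\in K\circledast\phi$ if and only if $\theta\wedge\phi\vdash\psi$ for some $\theta\in K^\phi$.
\item $\circledast$ is an AGM revision operator that satisfies (M).
\end{enumerate}
\end{lemma}
\begin{proof}
(A) In a finite pairwise consistent set, replacing two members by their conjunction preserves pairwise consistency. The first claim follows by induction. For the second, an inconsistency among three belief sets is witnessed by one formula from each.

(B) $K^\phi$ contains $\top$ and the consequences of each of its members. If $\theta,\theta'\in K^\phi$, then $\theta,\theta',\phi$ are pairwise consistent, so $\theta\wedge\theta'\in K^\phi$. Both claims follow.

(C) By (B), $K\circledast\phi$ is consistent. The basic axioms and (M) are immediate. If $(K\circledast\phi)+\psi$ is inconsistent, then $(K\ast7)$ and $(K\ast8)$ hold trivially. Otherwise every member of $K^\phi$ is consistent with $\phi\wedge\psi$. Hence $K^{\phi\wedge\psi}=K^\phi$ and $K\circledast(\phi\wedge\psi)=(K\circledast\phi)+\psi$.
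\end{proof}

\section{Semantics: full Kripke-Lewis models}\label{S:sem}
Following \cite{Bon}, a \emph{Kripke-Lewis frame} $\langle S,\mathcal B,f\rangle$ gives each state $s\in S$ a nonempty set $\mathcal B(s)\subseteq S$ and, for each nonempty $E\subseteq S$, a nonempty set $f(s,E)\subseteq E$ that contains $s$ if $s\in E$. A \emph{model} for a logic also gives each state a set $V(s)\in\KK$, the formulas true at $s$. Write
\[\Vert\phi\Vert=\{s:\phi\in V(s)\},\qquad\Vert K\Vert=\{s:K\subseteq V(s)\},\]
and let $K_s=\{\phi:\mathcal B(s)\subseteq\Vert\phi\Vert\}$ be the set of formulas believed at $s$.

The canonical models of \cite{Bon} have $\mathcal B(s)=\Vert K\Vert$ for one given $K$. We ask a single model to do this for every $K$.

\begin{definition}
A model is \emph{full} if for every $K\in\KK$ there is a state $s$ with $K_s=K$ and $\mathcal B(s)=\Vert K\Vert$. The \emph{operator of} a full model is given by the Ramsey Interpretation of \cite{Bon}:
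\begin{equation}\label{RI}\tag{RI}
\psi\in K\circ\phi\ \text{ if and only if }\ f(t,\Vert\phi\Vert)\subseteq\Vert\psi\Vert\text{ for all }t\in\Vert K\Vert.
\end{equation}
\end{definition}
In a full model $\Vert\phi\Vert\neq\varnothing$ for every consistent $\phi$. The set $K\circ\phi$ is the intersection of a nonempty family of belief sets, and so is a belief set.

\begin{proposition}\label{P:bin}
For every logic the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item Some basic revision operator satisfies (M).
\item The logic is binary.
\item The operator of some full model is an AGM revision operator.
\end{enumerate}
In (3) one can give each state $s$ a linear order on $S$, beginning with $s$, such that $f(s,\Vert\phi\Vert)$ consists of the first element of $\Vert\phi\Vert$ for every $\phi\in\Phi_{cn}$.
\end{proposition}
\begin{proof}
(3)$\Rightarrow$(1). If $K\subseteq H$ then $\Vert H\Vert\subseteq\Vert K\Vert$, so \eqref{RI} yields (M).

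(1)$\Rightarrow$(2). This is G\"ardenfors' argument. Let $\alpha,\beta,\gamma$ be pairwise consistent. By $(K\ast4)$, $\alpha\in Cn(\alpha)\circ\gamma$ and $\beta\in Cn(\beta)\circ\gamma$. By (M) and $(K\ast2)$, the consistent set $Cn(\alpha\wedge\beta)\circ\gamma$ contains all three formulas.

(2)$\Rightarrow$(3). Let $S=\KK$, $V(H)=H$ and $\mathcal B(H)=\{G\in\KK:H\subseteq G\}$. For $H\in\KK$ define a strict partial order by
\[G\prec_H G'\ \text{ iff }\ H\cap G\supsetneq H\cap G',\ \text{ or }\ H\cap G=H\cap G'\text{ and }G\subsetneq G'.\]
If $\phi\in G$, then $H\cap G\subseteq H^\phi=H\cap(H\circledast\phi)$, and in case of equality $H\circledast\phi\subseteq G$. So $H\circledast\phi$ precedes every other member of $\Vert\phi\Vert$. Taking $\phi=\top$, we see that $H$ precedes every other state.

Extend $\prec_H$ to a linear order. Let $f(H,E)$ consist of the first element of $E$ if there is one, and let $f(H,E)=E$ otherwise. This defines a full model. By \eqref{RI} and (M), its operator sends $(K,\phi)$ to $\bigcap_{H\supseteq K}(H\circledast\phi)=K\circledast\phi$. Now apply Lemma \ref{L:bin}.
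\end{proof}

\begin{remark}\label{R:cl}
Suppose that a logic has a disjunction over which conjunction distributes, and three consistent formulas that exclude one another. Their pairwise disjunctions show that it is not binary. In particular, classical logic with at least two atoms has no full model of revision, even when conditionals are kept out of the language. The models of \cite{Bon} avoid this because they need not be full.
\end{remark}

\section{Correspondence. Part 1: Update}\label{S:upd}
\begin{definition}
A logic is \emph{distributive} if, whenever $\phi\wedge\psi$ is consistent and entails $\chi$, there are $\phi',\psi'$ with $\phi\vdash\phi'$, $\psi\vdash\psi'$ and $\chi\equiv\phi'\wedge\psi'$. It is \emph{median} if it is binary and distributive.
\end{definition}
The name reflects the fact that the belief sets of such a logic, ordered by inclusion, form a median semilattice \cite{Sho,BH}.

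\begin{proposition}\label{P:upd}
A logic has a basic revision operator that satisfies (D) if and only if it is median. In that case $\circledast$ is the only such operator. In particular, the basic axioms and (D) imply $(K\ast7)$ and $(K\ast8)$.
\end{proposition}
\begin{proof}
Let $\circ$ be a basic revision operator that satisfies (D). By Proposition \ref{P:bin} the logic is binary.

First we show that $\circ$ is $\circledast$. Let $H=K\circ\phi$. By \eqref{E}, $H\circ\phi=H$, so (D) gives $(K\cap H)\circ\phi=H$. Every member of $H$ is consistent with $\phi$, so $K\cap H\subseteq K^\phi$. By $(K\ast3)$,
\[H\subseteq(K\cap H)+\phi\subseteq K\circledast\phi.\]
By \eqref{E} and (M), $K\circledast\phi=K^\phi\circ\phi\subseteq H$.

Next we show that the logic is distributive. Let $\phi\wedge\psi$ be consistent and entail $\chi$. By \eqref{E}, $\chi$ belongs to both $Cn(\psi)\circ\phi$ and $Cn(\chi)\circ\phi$. By (D) and $(K\ast3)$, it belongs to $(Cn(\psi)\cap Cn(\chi))+\phi$. So $\phi\wedge\psi'\vdash\chi$ for some common consequence $\psi'$ of $\psi$ and $\chi$. Repeat the argument for the consistent conjunction $\phi\wedge\psi'$, now with $\psi'$ as the input. This gives a common consequence $\phi'$ of $\phi$ and $\chi$ with $\phi'\wedge\psi'\vdash\chi$. Hence $\chi\equiv\phi'\wedge\psi'$.

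Conversely, let the logic be median. One inclusion in (D) holds for $\circledast$ by (M). For the other, let $\theta\wedge\phi\vdash\chi$ and $\eta\wedge\phi\vdash\chi$, where $\theta\in K^\phi$ and $\eta\in H^\phi$. Write $\chi\equiv\chi_1\wedge\chi_2$ with $\theta\vdash\chi_1$ and $\phi\vdash\chi_2$. Since $\eta\wedge\phi\vdash\chi_1$, we can write $\chi_1\equiv\chi_3\wedge\chi_4$ with $\eta\vdash\chi_3$ and $\phi\vdash\chi_4$. Both $\theta$ and $\eta$ entail $\chi_3$, so $\chi_3\in(K\cap H)^\phi$. As $\chi_3\wedge\phi\vdash\chi$, we get $\chi\in(K\cap H)\circledast\phi$.
\end{proof}

We now describe this operator concretely. A \emph{partial assignment} on a set $I$ of variables is a function from a subset of $I$ to $\{0,1\}$, regarded as a set of pairs. Its domain may be infinite. Two partial assignments are \emph{compatible} if their union is a function. The result $a\ow b$ of \emph{overwriting} $a$ by $b$ is the union of $b$ with the restriction of $a$ to the variables outside the domain of $b$.

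\begin{definition}\label{D:enc}
An \emph{encoding} of a logic is a map $\pi$ from $\Phi_{cn}$ to the partial assignments on some set, such that $\pi(\top)=\varnothing$ and, for all $\phi,\psi\in\Phi_{cn}$,
\begin{enumerate}[label=(\alph*)]
\item $\phi\vdash\psi$ if and only if $\pi(\psi)\subseteq\pi(\phi)$;
\item if $\phi\wedge\psi$ is consistent then $\pi(\phi\wedge\psi)=\pi(\phi)\cup\pi(\psi)$;
\item if $\phi\wedge\psi$ is inconsistent then $\pi(\phi)$ and $\pi(\psi)$ are incompatible.
\end{enumerate}
An operator $\circ$ is an \emph{overwriting operator} if there is an encoding $\pi$ such that, for all $K\in\KK$ and $\phi,\psi\in\Phi_{cn}$,
\[\psi\in K\circ\phi\ \text{ if and only if }\ \pi(\psi)\subseteq\pi(\theta)\ow\pi(\phi)\text{ for some }\theta\in K.\]
\end{definition}
Semantically, $\pi(\theta)$ and $\pi(\phi)$ describe faces of the cube $\{0,1\}^I$. Moving each point of the first face to the nearest point of the second, as in Winslett's update \cite{Win}, produces the face described by $\pi(\theta)\ow\pi(\phi)$. The proof of the next proposition is in the appendix.

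\begin{proposition}\label{P:ow}
Every basic revision operator that satisfies (D) is an overwriting operator.
\end{proposition}

\section{Correspondence. Part 2: The Ramsey test}\label{S:ram}
\begin{definition}
A logic is \emph{deductive} if, whenever $\phi\wedge\psi$ is consistent, there is a formula $\delta$ such that
\begin{equation}\label{ded}
\text{for all }\theta\text{ consistent with }\phi:\qquad\theta\vdash\delta\ \text{ if and only if }\ \theta\wedge\phi\vdash\psi.
\end{equation}
\end{definition}

\begin{proposition}\label{P:ram}
A logic has a basic revision operator that satisfies (R) if and only if it is binary and deductive. In that case the logic is median and the operator is $\circledast$. For $\phi>\psi$ one can take any $\delta$ as in \eqref{ded} if $\phi\wedge\psi$ is consistent, and $\bot$ otherwise.
\end{proposition}
\begin{proof}
Let $\circ$ be a basic revision operator that satisfies (R). By Proposition \ref{P:upd}, the logic is median and $\circ$ is $\circledast$. If $\theta$ is consistent with $\phi$, then $Cn(\theta)\circ\phi=Cn(\theta\wedge\phi)$ by \eqref{E}. Thus (R), applied to $K=Cn(\theta)$, shows that $\phi>\psi$ satisfies \eqref{ded}.

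Conversely, let the logic be binary and deductive. If $\phi\wedge\psi$ is inconsistent, then no $K\circledast\phi$ contains $\psi$ and no $K$ contains $\bot$. Otherwise take $\delta$ as in \eqref{ded}. The choice $\theta=\psi$ gives $\psi\vdash\delta$, so $\delta$ is consistent with $\phi$. The choice $\theta=\delta$ then gives $\delta\wedge\phi\vdash\psi$. Hence $\delta\in K$ implies $\delta\in K^\phi$ and $\psi\in K\circledast\phi$. In the other direction, if $\psi\in K\circledast\phi$, then $\theta\wedge\phi\vdash\psi$ for some $\theta\in K^\phi$. So $\theta\vdash\delta$ and $\delta\in K$.
\end{proof}

The following lemma provides examples.

\begin{lemma}\label{L:ex}
Suppose that every consistent formula is equivalent to a finite conjunction of members of a set $\mathcal A$ such that
\begin{enumerate}[label=(\roman*)]
\item every pairwise consistent subset of $\mathcal A$ is consistent, and
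\item if a consistent subset of $\mathcal A$ entails $\alpha\in\mathcal A$, and $\top\nvdash\alpha$, then one of its members entails $\alpha$.
\end{enumerate}
Then the logic is binary and deductive.
\end{lemma}
\begin{proof}
The conjuncts of three pairwise consistent formulas are pairwise consistent, so the logic is binary by (i). If $\phi\wedge\psi$ is consistent, let $\delta$ be the conjunction of those conjuncts of $\psi$ that $\phi$ does not entail. Then $\theta\vdash\delta$ implies $\theta\wedge\phi\vdash\psi$. If $\theta\wedge\phi$ is consistent and entails $\psi$, then by (ii) each conjunct of $\delta$ follows from a conjunct of $\theta$.
\end{proof}

The lemma covers conjunctions of literals, conjunctions of bounds on separate real variables, and databases whose constraints are one-premise rules and exclusions between pairs of facts. Already the first example is nontrivial in G\"ardenfors' sense: $p\wedge q$, $p\wedge\neg q$ and $\neg p$ exclude one another and are each consistent with $Cn(\top)$.

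\begin{remark}
G\"ardenfors allows the operator to be defined only on a class $\mathbf C$ of belief sets closed under consistent expansions. Proposition \ref{P:ram} then applies relative to each $K_0\in\mathbf C$. Assume the basic axioms and (R) on $\mathbf C$, and let $\phi\vdash_0\psi$ mean $\psi\in K_0+\phi$. Our proofs that the logic is binary and deductive revise only belief sets generated by one formula. They therefore show that $\vdash_0$ has both properties, with $\delta=(\phi>\psi)$.
\end{remark}

A given language may lack the formulas needed to express conditionals, so it is natural to allow it to be enlarged. An \emph{embedding} of $\Phi$ in a logic $\Phi'$ is a map $e$ that preserves $\wedge,\top,\bot$ up to equivalence, and for which $\phi\vdash\psi$ if and only if $e(\phi)\vdash'e(\psi)$. An operator $\circ'$ on $\Phi'$ \emph{extends} an operator $\circ$ on $\Phi$ if, for some embedding $e$ and all $K,\phi,\psi$,
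\[\psi\in K\circ\phi\ \text{ if and only if }\ e(\psi)\in Cn'(e[K])\circ'e(\phi).\]

\begin{proposition}\label{P:ext}
For every belief change operator $\circ$ on any logic, the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item $\circ$ is an overwriting operator.
\item $\circ$ extends to an AGM revision operator that satisfies (R).
\item $\circ$ extends to a basic revision operator that satisfies (D).
\end{enumerate}
Moreover, a logic embeds in a logic with a basic revision operator satisfying (R) if and only if it has an encoding.
\end{proposition}
\begin{proof}
(1)$\Rightarrow$(2). Let $\pi$ be the encoding and $I$ its set of variables. Let $\Phi'$ consist of a least element $\bot$ and all partial assignments on $I$, with $a\vdash'b$ if and only if $b\subseteq a$. The conjunction of two assignments is their union if they are compatible, and $\bot$ otherwise. This logic is binary. It is also deductive, since for compatible $a,b$ the assignment $b\setminus a$ satisfies \eqref{ded} with $\phi=a$ and $\psi=b$. So $\circledast$ on $\Phi'$ satisfies (R).

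Extend $\pi$ to an embedding $e$ by sending inconsistent formulas to $\bot$. Let $\phi,\psi\in\Phi_{cn}$. By Proposition \ref{P:ram}, $e(\psi)\in Cn'(e[K])\circledast e(\phi)$ if and only if $\pi(\psi)$ is compatible with $\pi(\phi)$ and $\pi(\psi)\setminus\pi(\phi)\subseteq\pi(\theta)$ for some $\theta\in K$. Together these two conditions say that $\pi(\psi)\subseteq\pi(\theta)\ow\pi(\phi)$.

(2)$\Rightarrow$(3) holds because (R) implies (D).

(3)$\Rightarrow$(1). Let $\pi'$ be the encoding given by Proposition \ref{P:ow} for $\circ'$. Then $\phi\mapsto\pi'(e(\phi))$ is an encoding of $\Phi$. It represents $\circ$, because each member of $Cn'(e[K])$ is entailed by $e(\theta)$ for some $\theta\in K$, and $a\ow b$ is increasing in $a$.

The same two constructions prove the last statement.
\end{proof}

By Proposition \ref{P:bin}, a single configuration of three formulas accounts for every failure of monotonic revision. With nested conditionals there are further obstructions, and they involve arbitrarily many formulas.

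\begin{proposition}\label{P:obs}
For every $n\geq1$ there is a finite binary logic that has no encoding, although every sublogic generated by $n$ of its formulas (under $\wedge,\top,\bot$) has one.
\end{proposition}
\begin{proof}
Take a triangle-free graph with vertex set $W$, where $|W|\geq3$. Let the formulas be $W$, $\varnothing$, the singletons and the edges, with inclusion as $\vdash$ and intersection as $\wedge$. This logic is binary, since three pairwise intersecting formulas with no common vertex would be the edges of a triangle.

Suppose that it has an encoding $\pi$. By (c) of Definition \ref{D:enc}, applied to two singletons, there is a variable $i$ for which the disjoint sets
\[U_\epsilon=\{v\in W:(i,\epsilon)\in\pi(\{v\})\},\qquad\epsilon=0,1,\]
are both nonempty. Let $v\in U_\epsilon$. Any two edges at $v$ intersect in $\{v\}$, so by (b) the code of one of them contains $(i,\epsilon)$. By (a), both ends of that edge lie in $U_\epsilon$. Thus $v$ has at most one neighbor outside $U_\epsilon$. Taking the smaller of the two sets, we obtain a set $U$ with $0<|U|\leq|W|/2$ and at most $|U|$ edges leaving it.

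There are finite $14$-regular graphs of arbitrarily large girth whose second largest eigenvalue is at most $2\sqrt{13}$ \cite{LPS}. In a $d$-regular graph with second largest eigenvalue $\lambda$, at least $(d-\lambda)|U|/2$ edges leave any $U$ with $|U|\leq|W|/2$ \cite{AM}. Since $(14-2\sqrt{13})/2>1$, the logics of these graphs have no encoding.

Choose such a graph with girth greater than $2n+1$. Any $n$ edges and singletons involve at most $2n$ vertices, which induce a forest. Enlarge this forest to a tree $T$ with at least three vertices, not necessarily inside the graph. Sending $W$ to $T$ embeds the generated sublogic in the logic of subtrees of $T$.

That logic has an encoding. The variables are the edges of $T$, and the two sides of each edge are labeled $0$ and $1$. A nonempty subtree assigns, to each edge that it does not contain, the side on which it lies. Condition (a) holds because a subtree is the intersection of the sides containing it. Condition (b) holds because an edge lies in an intersection exactly when it lies in both subtrees. Condition (c) holds because disjoint subtrees are separated by an edge.
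\end{proof}

\section{Comparing update and revision in classical logic}\label{S:cl}
We now return to the language of \cite{Bon}: classical propositional logic with countably many atoms. We identify equivalent formulas. A \emph{world} is a maximally consistent set, and $\md\Gamma$ is the set of worlds containing $\Gamma$.

Suppose that $d$ is a metric on worlds for which each world has a nearest point in $\md\phi$, for each consistent $\phi$. Let $K\diamond_d\phi$ be the intersection of all worlds that are nearest in $\md\phi$ to some member of $\md K$. This is the KM construction of a strong update operator. By Remark \ref{R:cl}, with two or more atoms it cannot be a revision operator on the whole language. We ask on which negation-closed sets of formulas it can be one.

An \emph{agenda} is a set $\mathcal A$ of formulas closed under negation. Let $\Lambda$ consist of $\bot$ and the finite conjunctions of members of $\mathcal A$. An \emph{$\mathcal A$-theory} is a classical belief set generated by a subset of $\mathcal A$. The equivalence of (2) and (3) below is due to Nehring and Puppe \cite{NP}.

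\begin{proposition}\label{P:ag}
For every agenda $\mathcal A$ the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item Some operator on classical logic satisfies (M) and $(K\ast2)$, and satisfies $(K\ast4)$ for $\mathcal A$-theories and inputs in $\Lambda$.
\item Every pairwise consistent subset of $\mathcal A$ is consistent.
\item For every list of an odd number of worlds, the members of $\mathcal A$ that hold in a majority of them form a consistent set.
\item For some metric $d$, the update operator $\diamond_d$, restricted to $\mathcal A$-theories and inputs in $\Lambda$, yields $\mathcal A$-theories and satisfies all the AGM axioms.
\end{enumerate}
In (4) one can also arrange that, for $\phi,\psi\in\Lambda$, the Ramsey test holds at every classical belief set with a formula $\phi>\psi$ in $\Lambda$.
\end{proposition}
\begin{proof}
(4)$\Rightarrow$(1) is immediate. Under (1), the argument of Proposition \ref{P:bin} shows that the logic $\Lambda$ is binary, which gives (2).

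(2) implies (3) because any two majorities overlap. If (2) fails, there is a minimal inconsistent $\Gamma\subseteq\mathcal A$ with three distinct members $\alpha_1,\alpha_2,\alpha_3$. Three worlds containing the respective sets $\Gamma\setminus\{\alpha_j\}$ violate (3).

(2)$\Rightarrow$(4). Condition (ii) of Lemma \ref{L:ex} follows by applying (2) to the given subset together with $\neg\alpha$. Hence $\circledast$ on $\Lambda$ satisfies the AGM axioms and (R). Enumerate $\mathcal A$ as $\alpha_1,\alpha_2,\dots$ and put, for $w\neq u$,
\[d(w,u)=1+\sum\{2^{-i}:w\text{ and }u\text{ disagree on }\alpha_i\}.\]
This is a metric. Nearest points exist because, for $w\notin\md\phi$, the function $d(w,\cdot)$ is continuous on $\md\phi$, which is compact in the product topology.

Fix a consistent $\phi\in\Lambda$ and let $T_w=(w\cap\Lambda)\circledast\phi$. For $\alpha\in w\cap\mathcal A$, either $\alpha\in T_w$, or $\phi\vdash\neg\alpha$ and $\neg\alpha\in T_w$. So $T_w$ decides all of $\mathcal A$, and $\md{T_w}$ consists of the $\phi$-worlds that disagree with $w$ on $\mathcal A$ only where every $\phi$-world does. The set of nearest $\phi$-worlds is therefore $\md{T_w}$ if $\phi\notin w$, and $\{w\}\subseteq\md{T_w}$ if $\phi\in w$. In both cases each nearest world meets $\Lambda$ in $T_w$. For $\psi\in\Lambda$ and any classical $K$, it follows that $\psi\in K\diamond_d\phi$ if and only if every $w\in\md K$ contains $\phi>\psi$. This proves the last statement of the proposition.

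Now let $K$ be an $\mathcal A$-theory and $G=(K\cap\Lambda)\circledast\phi$. We claim that the $\phi$-worlds nearest to members of $\md K$ are exactly the members of $\md G$. They lie in $\md G$ by (M). Conversely, let $u\in\md G$. If $u\in\md K$, then $u$ is nearest to itself, so suppose that $u\notin\md K$. The set
\[(K\cap\mathcal A)\cup\{\alpha\in u\cap\mathcal A:\neg\alpha\notin K\}\]
is pairwise consistent, so it lies in some world $w\in\md K$.

Let $\alpha\in u\cap\mathcal A$. If $\neg\alpha\notin K$, then $\alpha$ belongs to $w$ and is consistent with $\phi$. If $\neg\alpha\in K$, then $\neg\alpha\notin G$ forces $\phi\vdash\alpha$. In either case $\alpha\in T_w$. Hence $u\in\md{T_w}$. If $\phi$ were in $w$, then $u$ and $w$ would agree on $\mathcal A$, giving $u\in\md K$. So $\phi\notin w$, and $u$ is nearest to $w$. This proves the claim.

Thus $K\diamond_d\phi$ is the classical closure of $G$. The map $K\mapsto K\cap\Lambda$ is a bijection from the $\mathcal A$-theories to the belief sets of $\Lambda$, and it respects inclusion, expansion and consistency with inputs from $\Lambda$. The AGM axioms therefore pass from $\circledast$ to $\diamond_d$.
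\end{proof}

So G\"ardenfors' impossibility arises on exactly those agendas on which majority voting can be inconsistent.

\section{Probabilities of conditionals}\label{S:prob}
The quantitative form of the Ramsey test equates the probability of a conditional with a conditional probability. Lewis \cite{Lew} showed that on a Boolean algebra of events this equation survives conditioning only in trivial cases. We drop closure under complements and determine all the solutions.

Fix a probability space $(\Omega,P)$, and identify events that differ by a null set. Let $\Lambda$ be a family of events that contains $\Omega$ and $\varnothing$ and is closed under finite intersections. With inclusion as entailment, $\Lambda$ is a logic.

\begin{definition}
A \emph{probability conditional} on $\Lambda$ assigns to all $A,B\in\Lambda$ with $A\neq\varnothing$ an event $(A>B)\in\Lambda$ such that
\begin{equation}\label{L}\tag{L}
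P(A>B\mid C)=P(B\mid A\cap C)\quad\text{for all }C\in\Lambda\text{ with }A\cap C\neq\varnothing.
\end{equation}
\end{definition}

\begin{definition}
Let $E_1,\dots,E_n$ $(n\geq0)$ be events with $0<P(E_i)<1$. Call a set $J$ of indices \emph{stable} if no two of the events $E_i$, $i\in J$, are disjoint. Suppose that the events $E_i$, $i\in J$, are mutually independent whenever $J$ is stable. Then $\varnothing$ and the events $E_J=\bigcap_{i\in J}E_i$, including $E_\varnothing=\Omega$, form a \emph{Shearer family}.
\end{definition}

The following proposition is proved in the appendix.

\begin{proposition}\label{P:prob}
$\Lambda$ has a probability conditional if and only if every finite subset of $\Lambda$ lies in a Shearer family contained in $\Lambda$. The conditional is then unique. In particular, a finite $\Lambda$ has a probability conditional if and only if it is a Shearer family.
\end{proposition}

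\begin{remark}
Prescribe the probabilities $p_i\in(0,1)$ and the graph of pairs of events that are to be disjoint. A Shearer family with these data exists if and only if
\[q_J=\sum_{L\supseteq J,\ L\text{ stable}}(-1)^{|L|-|J|}\prod_{i\in L}p_i\ \geq0\quad\text{for every stable }J.\]
Indeed, by inclusion-exclusion $q_J$ is the probability that exactly the events indexed by $J$ occur. Conversely, one can give the stable sets the masses $q_J$ and let $E_i$ consist of those containing $i$. This is Shearer's construction \cite{She}. He showed that strict positivity of all the $q_J$ is the exact condition for the conclusion of the Lov\'asz local lemma, given the dependency graph and the probabilities. The same polynomials thus decide whether probabilities of conditionals can be conditional probabilities in the sense of \eqref{L}.
\end{remark}

\section{Related literature}\label{S:lit}
The implication from monotonic revision to binary inconsistency is the core of G\"ardenfors' proof \cite{Gar}, and we do not claim it as new. Segerberg \cite{Seg} examined how little that proof needs from the underlying logic, and Makinson \cite{Mak} extended the impossibility to nonmonotonic inference, which our setting does not cover. Those results give sufficient conditions for impossibility. Propositions \ref{P:upd}, \ref{P:ram} and \ref{P:ext} give necessary and sufficient conditions, and Proposition \ref{P:obs} shows that the three-formula argument misses obstructions of unbounded size.

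Grahne \cite{Gra} and Ryan and Schobbens \cite{RS} reconcile the Ramsey test with classical logic by passing to update, and so give up $(K\ast4)$. Peppas et al.\ \cite{Pep} and Bonanno \cite{Bon} retain $(K\ast4)$ and fix the belief set. Proposition \ref{P:ag} lies between these approaches: one update operator is a revision on a whole class of belief sets, and that class is closed under iteration. Leitgeb \cite{Lei} distinguishes believing a conditional from what one would believe if one believed its antecedent. In the model built for Proposition \ref{P:bin} the two coincide, since the state nearest to $K$ at which $\phi$ is believed is $K\circledast\phi$.

The structures that appear in our characterizations are well known. Median semilattices go back to Sholander \cite{Sho}, and \cite{BH} surveys them and their representations. Nearest-point maps in binary convexities are treated by van de Vel \cite{vdV}. The logics of Lemma \ref{L:ex} correspond to the event structures of Nielsen, Plotkin and Winskel \cite{NPW}. The prime filter argument in our appendix adapts Stone's argument for distributive lattices.

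Nor is the rule ``keep whatever is consistent with the input'' new. Calvanese et al.\ \cite{Cal} use the uniqueness of the maximal consistent subset to change factual data in the description logic DL-Lite. Guralnik and Koditschek \cite{GK} base a computationally cheap form of iterated revision on median algebras. Dietrich and List \cite{DL} study the revision of judgments on an agenda, and prove that it cannot commute with standard aggregation rules when condition (2) of Proposition \ref{P:ag} fails. Our contribution is to show that the median structure and this rule are forced by the classical axioms, and to identify exactly when they support a Ramsey conditional.

On the probabilistic side, van Fraassen \cite{vF} avoids Lewis' theorem by letting the conditional depend on the probability function. This is the counterpart of fixing $K$. Proposition \ref{P:prob} keeps one conditional for all the conditioned probabilities and determines which families of events allow it.

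\section{Conclusion}\label{S:con}
Among compact logics with conjunction, truth and falsity, revision can satisfy the update axioms at every belief set exactly in the median logics. It can satisfy the Ramsey test exactly when a restricted deduction theorem also holds. In both cases the logic alone determines the operator, which overwrites the values of suitably chosen variables. At a fixed belief set, reading revision as belief in conditionals leaves the agent free to choose a plausibility ordering. Imposing the Ramsey test on all belief sets removes that freedom, even in the logics where it causes no contradiction.

Our arguments use compactness and the monotonicity of consequence. We leave open the corresponding classification when either assumption is dropped.

\appendix
\section{Proofs of Propositions \ref{P:ow} and \ref{P:prob}}
\begin{proof}[Proof of Proposition \ref{P:ow}]
By Proposition \ref{P:upd}, the logic is median and the operator is $\circledast$. If $A,B,G\in\KK$, the set $A+B$ is consistent and $G\subseteq A+B$, then
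\begin{equation}\label{split}
G=(G\cap A)+(G\cap B).
\end{equation}
Indeed, by distributivity each $\chi\in G$ is equivalent to some $\alpha\wedge\beta$ with $\alpha\in A$ and $\beta\in B$, and then $\alpha,\beta\in G$.

A \emph{filter} is a nonempty family $\mathcal P\subseteq\KK$ closed under binary intersections and under supersets in $\KK$. It is \emph{prime} if $Cn(\top)\notin\mathcal P$, and $A+B\in\mathcal P$ implies $A\in\mathcal P$ or $B\in\mathcal P$. An \emph{ideal} is a family $\mathcal J\subseteq\KK$ that contains $Cn(\top)$, is closed under subsets in $\KK$, and contains $A+B$ whenever $A,B\in\mathcal J$ and $A+B$ is consistent. We use two kinds of ideals:
\begin{enumerate}[label=(\roman*)]
\item the belief sets contained in a given belief set;
\item the belief sets consistent with a given $\psi\in\Phi_{cn}$, which form an ideal by Lemma \ref{L:bin}(A).
\end{enumerate}

\emph{Step 1: if $\mathcal J$ is an ideal and $H\in\KK\setminus\mathcal J$, then some prime filter contains $H$ and is disjoint from $\mathcal J$.} The supersets of $H$ in $\KK$ form a filter disjoint from $\mathcal J$. By Zorn's lemma it lies in a maximal such filter $\mathcal P$. Suppose that $A+B\in\mathcal P$ and $A,B\notin\mathcal P$. By maximality there are $G_1,G_2\in\mathcal P$ with $G_1\cap A\in\mathcal J$ and $G_2\cap B\in\mathcal J$. Then $G=G_1\cap G_2\cap(A+B)$ belongs to $\mathcal P$, and by \eqref{split} it also belongs to $\mathcal J$. This is a contradiction.

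\emph{Step 2: the encoding.} The variables are the prime filters. For $\phi\in\Phi_{cn}$ put
\[\pi(\phi)(\mathcal P)=\begin{cases}1&\text{if }Cn(\phi)\in\mathcal P,\\0&\text{if }G+\phi\text{ is inconsistent for every }G\in\mathcal P,\end{cases}\]
and leave the value undefined otherwise. The two cases exclude each other, and $\pi(\top)=\varnothing$. We verify the conditions of Definition \ref{D:enc}.

(a) If $\phi\vdash\psi$, then $\pi(\psi)\subseteq\pi(\phi)$ by the definition. If $\phi\nvdash\psi$, Step 1 with an ideal of kind (i) gives a prime filter that contains $Cn(\psi)$ but not $Cn(\phi)$.

(b) Let $\phi\wedge\psi$ be consistent. By (a), $\pi(\phi)\cup\pi(\psi)\subseteq\pi(\phi\wedge\psi)$. If $\pi(\phi\wedge\psi)$ has the value $1$ at $\mathcal P$, then so does $\pi(\phi)$ or $\pi(\psi)$, because $\mathcal P$ is prime. Suppose next that neither $\pi(\phi)$ nor $\pi(\psi)$ has the value $0$ at $\mathcal P$. Then there are $G_1,G_2\in\mathcal P$ consistent with $\phi$ and $\psi$, respectively. By Lemma \ref{L:bin}(A), $G_1\cap G_2$ is consistent with $\phi\wedge\psi$. So $\pi(\phi\wedge\psi)$ does not have the value $0$ at $\mathcal P$.

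(c) If $\phi\wedge\psi$ is inconsistent, apply Step 1 to $Cn(\phi)$ and the ideal of kind (ii). At the resulting filter $\pi(\phi)$ has the value $1$ and $\pi(\psi)$ has the value $0$.

\emph{Step 3: the operator.} If $\psi\in K\circledast\phi$, take $\theta\in K^\phi$ with $\theta\wedge\phi\vdash\psi$. Then
\[\pi(\psi)\subseteq\pi(\theta)\cup\pi(\phi)=\pi(\theta)\ow\pi(\phi).\]
Conversely, let $\theta\in K$ and $\pi(\psi)\subseteq\pi(\theta)\ow\pi(\phi)$. Then $\pi(\psi)$ is compatible with $\pi(\phi)$, so $\psi\wedge\phi$ is consistent. It follows that
\begin{equation}\label{common}
Cn(\theta)\cap Cn(\psi)\subseteq K^\phi\subseteq K\circledast\phi.
\end{equation}
Suppose that $\psi\notin K\circledast\phi$. By Step 1, some prime filter $\mathcal P$ contains $Cn(\psi)$ and contains no subset of $K\circledast\phi$. In particular $Cn(\phi)\notin\mathcal P$. The pair $(\mathcal P,1)$ belongs to $\pi(\psi)$ and not to $\pi(\phi)$, so it belongs to $\pi(\theta)$. Hence $Cn(\theta)\cap Cn(\psi)\in\mathcal P$, which contradicts \eqref{common}.
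\end{proof}

\begin{proof}[Proof of Proposition \ref{P:prob}]
In Steps 1--3 we assume that $>$ is a probability conditional on $\Lambda$.

\emph{Step 1: the logic $\Lambda$ is median and $>$ is unique.} One side of \eqref{L} equals $1$ exactly when the other does. So, if $A\cap C\neq\varnothing$,
\begin{equation}\label{one}
C\subseteq(A>B)\ \text{ if and only if }\ A\cap C\subseteq B.
\end{equation}
Thus $\Lambda$ is deductive. If $A\cap B=\varnothing$, then \eqref{L} with $C=\Omega$ gives $(A>B)=\varnothing$. If $A\cap B\neq\varnothing$, apply \eqref{one} first with $C=B$ and then with $C=(A>B)$. This gives
\begin{equation}\label{mp}
B\subseteq(A>B)\quad\text{and}\quad A\cap(A>B)=A\cap B.
\end{equation}
So in this case $A>B$ is the largest $C\in\Lambda$ with $\varnothing\neq A\cap C\subseteq B$, which proves uniqueness.

If $A,B,C$ intersect pairwise, then by \eqref{L} and \eqref{mp},
\[P(B\mid A\cap C)=P(A>B\mid C)\geq P(B\mid C)>0.\]
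Hence $\Lambda$ is binary. By Proposition \ref{P:ram} it is median.

\emph{Step 2: a finite $\Lambda$ is a Shearer family.} Let $E_1,\dots,E_n$ be the members, other than $\Omega$ and $\varnothing$, that are not the intersection of two strictly larger members. Every nonempty member of $\Lambda$ is an intersection of some of them. By distributivity, for $A,C\in\Lambda$,
\begin{equation}\label{prime}
\varnothing\neq A\cap C\subseteq E_i\ \text{ implies }\ A\subseteq E_i\text{ or }C\subseteq E_i.
\end{equation}
Suppose that $A$ meets $E_i$ and $A\nsubseteq E_i$. By \eqref{mp} and \eqref{prime}, $(A>E_i)=E_i$. So \eqref{L} with $C=\Omega$ gives
\begin{equation}\label{ind}
P(A\cap E_i)=P(A)P(E_i).
\end{equation}
If $E_i\subsetneq E_j$, then \eqref{ind} with $A=E_j$ gives $P(E_j)=1$, which is false. Hence the $E_i$ are pairwise incomparable.

Let $J$ be stable and $i\in J$. By Lemma \ref{L:bin}(A), $E_J\neq\varnothing$. By \eqref{prime} and incomparability, $E_{J\setminus\{i\}}\nsubseteq E_i$. So \eqref{ind} applies with $A=E_{J\setminus\{i\}}$, and induction yields $P(E_J)=\prod_{i\in J}P(E_i)$. Since subsets of stable sets are stable, this is mutual independence.

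\emph{Step 3: reduction to the finite case.} For nonempty $A\in\Lambda$, let $\widehat A$ be the set of prime filters that contain $Cn(A)$. By the preceding proof, $A\mapsto\widehat A$ is injective, $\widehat\Omega=\varnothing$, and $\widehat{A\cap B}=\widehat A\cup\widehat B$ whenever $A\cap B\neq\varnothing$.

Let $A\cap B\neq\varnothing$ and $G=(A>B)$. By \eqref{mp}, $\widehat A\cup\widehat G=\widehat A\cup\widehat B$. If $C\in\Lambda$ contains both $A$ and $G$, then
\[P(G)/P(C)=P(G\mid C)=P(B\mid A)=P(G)>0,\]
so $C=\Omega$. Thus $Cn(A)\cap Cn(G)=Cn(\Omega)$, and no prime filter contains both $Cn(A)$ and $Cn(G)$. It follows that $\widehat G=\widehat B\setminus\widehat A$.

Now take a finite subset of $\Lambda$, add $\Omega$ and $\varnothing$, and close under $\cap$ and $>$. For each nonempty member $A$ of the closure, $\widehat A$ is obtained from finitely many fixed sets by unions and differences. The closure is therefore finite. It inherits \eqref{L}, so it is a Shearer family by Step 2.

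\emph{Step 4: the converse.} Consider a Shearer family, and let $p_i=P(E_i)$. Each nonempty member is $E_J$ for a unique stable $J$. Indeed, if $E_J=E_L\neq\varnothing$, then $J\cup L$ is stable and $P(E_J)=P(E_{J\cup L})=P(E_L)$, which forces $J=L$.

For stable $J$ and $L$, put $(E_J>E_L)=E_{L\setminus J}$ if $J\cup L$ is stable. In all other cases let the conditional be $\varnothing$. When $B=\varnothing$, both sides of \eqref{L} vanish. For $A=E_J$, $B=E_L$ and $C=E_M$ with $J\cup M$ stable, both sides equal $\prod_{i\in L\setminus(J\cup M)}p_i$ if $J\cup L\cup M$ is stable, and $0$ otherwise. Here we use the fact that stability is a condition on pairs. So every Shearer family has a probability conditional.

Finally, let $\Lambda_1\subseteq\Lambda_2$ be Shearer families with conditionals $>_1$ and $>_2$, and let $A,B\in\Lambda_1$ with $A\neq\varnothing$. The description in Step 1 gives $(A>_1B)\subseteq(A>_2B)$. Both events have probability $P(B\mid A)$, so they are equal. Under the hypothesis of the proposition, any two Shearer subfamilies of $\Lambda$ lie in a third, and any three members of $\Lambda$ lie in a Shearer subfamily. The conditionals of these subfamilies therefore combine into a probability conditional on $\Lambda$.
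\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGM} C. Alchourr\'on, P. G\"ardenfors and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. \emph{Journal of Symbolic Logic}, 50:510--530, 1985.
\bibitem{AM} N. Alon and V. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{Journal of Combinatorial Theory B}, 38:73--88, 1985.
\bibitem{BH} H.-J. Bandelt and J. Hedl\'ikov\'a. Median algebras. \emph{Discrete Mathematics}, 45:1--30, 1983.
\bibitem{Bon} G. Bonanno. A Kripke-Lewis semantics for belief update and belief revision. arXiv preprint, October 2023.
\bibitem{Cal} D. Calvanese, E. Kharlamov, W. Nutt and D. Zheleznyakov. Evolution of DL-Lite knowledge bases. In \emph{Proceedings of ISWC}, 2010.
\bibitem{DL} F. Dietrich and C. List. Dynamically rational judgment aggregation. \emph{Social Choice and Welfare}, 63:531--580, 2024.
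\bibitem{Gar} P. G\"ardenfors. Belief revisions and the Ramsey test for conditionals. \emph{Philosophical Review}, 95:81--93, 1986.
\bibitem{Gra} G. Grahne. Updates and counterfactuals. \emph{Journal of Logic and Computation}, 8:87--117, 1998.
\bibitem{GK} D. Guralnik and D. Koditschek. Iterated belief revision under resource constraints: logic as geometry. arXiv:1812.08313, 2018.
\bibitem{KM} H. Katsuno and A. Mendelzon. On the difference between updating a knowledge base and revising it. In \emph{Proceedings of KR}, 387--394, 1991.
\bibitem{Lei} H. Leitgeb. Beliefs in conditionals vs.\ conditional beliefs. \emph{Topoi}, 26:115--132, 2007.
\bibitem{Lew} D. Lewis. Probabilities of conditionals and conditional probabilities. \emph{Philosophical Review}, 85:297--315, 1976.
\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8:261--277, 1988.
\bibitem{Mak} D. Makinson. The G\"ardenfors impossibility theorem in non-monotonic contexts. \emph{Studia Logica}, 49:1--6, 1990.
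\bibitem{NP} K. Nehring and C. Puppe. The structure of strategy-proof social choice. Part I: General characterization and possibility results on median spaces. \emph{Journal of Economic Theory}, 135:269--305, 2007.
\bibitem{NPW} M. Nielsen, G. Plotkin and G. Winskel. Petri nets, event structures and domains, Part I. \emph{Theoretical Computer Science}, 13:85--108, 1981.
\bibitem{Pep} P. Peppas, A. Nayak, M. Pagnucco, N. Foo, R. Kwok and M. Prokopenko. Revision vs.\ update: taking a closer look. In \emph{Proceedings of ECAI}, 95--99, 1996.
\bibitem{RS} M. Ryan and P.-Y. Schobbens. Counterfactuals and updates as inverse modalities. \emph{Journal of Logic, Language and Information}, 6:123--146, 1997.
\bibitem{Seg} K. Segerberg. A note on an impossibility theorem of G\"ardenfors. \emph{No\^us}, 23:351--354, 1989.
\bibitem{She} J. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5:241--245, 1985.
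\bibitem{Sho} M. Sholander. Medians, lattices, and trees. \emph{Proceedings of the American Mathematical Society}, 5:808--812, 1954.
\bibitem{vdV} M. van de Vel. \emph{Theory of Convex Structures}. North-Holland, 1993.
\bibitem{vF} B. van Fraassen. Probabilities of conditionals. In W. Harper and C. Hooker, editors, \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, volume I. Reidel, 1976.
\bibitem{Win} M. Winslett. Reasoning about action using a possible models approach. In \emph{Proceedings of AAAI}, 89--93, 1988.
\end{thebibliography}
\end{document}
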